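# The Price of Feasible Deployments in Optimization under Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to find an $\epsilon$-stationary point of the performative loss when deployed models may leave the feasible set by at most a margin $\delta$. For a $C^p$ distribution parameter mapping in high dimension $n$, we show that the minimax sample complexity is

$$
n^2(\epsilon r)^{-3},\qquad r=\max\{\epsilon,\min\{\delta,\epsilon^{1/(p-1)}\}\},
$$

up to logarithmic factors and a factor $\epsilon^{o(1)}$. For $p=3$, the rate is $n^2\epsilon^{-9/2}$ with margin $\sqrt\epsilon$, but $n^2\epsilon^{-6}$ when every deployment must be feasible. The latter lower bound holds even for a quadratic mapping, a known linear loss, and Gaussian data. Exact feasibility therefore removes the entire polynomial benefit of higher-order smoothness.

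## 1 Introduction

Classical learning theory treats the data distribution as fixed. In many applications, however, a population reacts to the model that is deployed. *Performative prediction* [1] describes this feedback through the problem

$$
\underset{\theta\in\Theta}{\text{minimize}}\quad \mathcal L(\theta):=\mathbb E_{z\sim\mathcal D_{\beta(\theta)}}[\ell(z;\theta)].
$$

The loss $\ell$ and the distribution family are known, while the mapping $\beta$ is not.

For example, a seller may choose prices $\theta$ subject to caps and budget rules, with $\beta(\theta)$ the resulting mean demand. To learn how demand responds, the seller must post perturbed prices. Real customers pay these prices, so the rules that constrain the final decision also constrain the experiments.

**Research Question.** Hamaguchi, Hikima, Sawada, and Takeda [2] estimate the Jacobian of a $C^3$ mapping by finite differences and obtain sample complexity $O(n^2\epsilon^{-5})$. To keep the perturbations feasible, they shrink the feasible set by $\delta\asymp\sqrt\epsilon$ and prove stationarity on the shrunk set. On the original set, the gradient mapping at their output can be of order $\sqrt\epsilon$ rather than $\epsilon$. This leads to the following question.

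> *Is the shrinkage only a device of the analysis, and what is the best possible sample complexity for a given margin?*

**Table 1.** Sample complexities for $p=3$. Our entries are matching upper and lower bounds in high dimension, up to logarithms and $\epsilon^{o(1)}$.

| Result | Constraints | Margin | Sample complexity |
|---|---|---|---|
| [3, 4] | none | – | $O(n^2\epsilon^{-5})$ |
| [5] | none | – | $O(n^2\epsilon^{-9/2})$ |
| [2] | convex | $\delta\asymp\sqrt\epsilon$ | $O(n^2\epsilon^{-5})$ |
| Theorem 1 | convex | $\delta\ge\sqrt\epsilon$ | $n^2\epsilon^{-9/2}$ |
| Theorem 1 | convex | $\epsilon\le\delta\le\sqrt\epsilon$ | $n^2\epsilon^{-3}\delta^{-3}$ |
| Theorem 1 | convex | $0\le\delta\le\epsilon$ | $n^2\epsilon^{-6}$ |

**Our Contributions.**

1. Our main result is a lower bound for all randomized adaptive algorithms that is joint in dimension, accuracy, and margin. In particular, no algorithm attains the rate of [2] on the original feasible set for all convex sets.
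2. We give a matching algorithm for every margin and every order of smoothness. At the margin used in [2], it improves $\epsilon^{-5}$ to $\epsilon^{-9/2}$. It needs neither a Lipschitz Hessian of the loss nor an unbiased parameter estimator.
3. Together, these bounds separate constraints on the solution from constraints on the experiments. The former preserve the benefit of smoothness, whereas the latter can destroy it.

**Related Work.** The rates quoted from [3, 4, 5] assume that the whole objective has a Lipschitz Hessian. Liu et al. [5] list lower bounds and constraints as open directions. Shrinking the domain goes back to Flaxman et al. [6].

Lower bounds quadratic in $n$ are known for convex problems with independent noise [7]. Recent joint lower bounds for nonconvex problems [8, 9] allow repeated evaluation of one sample function, in which case the dimension enters linearly.

The closest result in spirit is [10], which proves an $\Omega(\epsilon^{-2})$ first-order lower bound for a quadratic on a known polytope. That bound counts gradient calls. It does not determine the number of noisy samples, which we show depends on the margin.

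Our construction draws on the chains of Carmon et al. [11], the hidden spikes and truncated likelihood ratios of Simchowitz et al. [12], and Bennett's recursive reuse of memory [13]. Our algorithm combines gradient transport [14, 15], multilevel debiasing [16], and the $MM^*$ estimate of Bizeul and Klartag [17]. Estimates of this last kind were used for Gaussian smoothing in convex optimization in [18].

**Notation.** We write $\|\cdot\|$ for Euclidean and induced norms and $\mathbb B$ for the closed unit ball. Constants $C$ depend only on $p$. The symbol $\tilde O$ hides such constants and powers of $\mathsf L:=\log(2n/\epsilon)$.

## 2 Preliminaries

Fix an integer $p\ge2$, an accuracy $\epsilon\in(0,1]$, and a margin $\delta\in[0,\infty]$. Define

$$
\Omega:=\Theta+\delta\mathbb B,\qquad r:=\max\{\epsilon,\min\{\delta,\epsilon^{1/(p-1)}\}\}.
$$

Note that $r^{p-1}\le\epsilon$.

**Deployments and Stationarity.** In each round, an algorithm deploys some $\theta\in\Omega$ and receives a fresh sample from $\mathcal D_{\beta(\theta)}$. Computation is free. A point $\theta\in\Theta$ is *$\epsilon$-stationary* if its gradient mapping

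$$
\mathcal G(\theta):=\theta-\operatorname{Proj}_\Theta(\theta-\nabla\mathcal L(\theta))
$$

has norm at most $\epsilon$. The case $\delta=0$ is exact feasibility. For finite $\delta>0$, our $\Omega$ plays the role of the feasible set in [2], and our $\Theta$ is its sphere-shrunk set.

**Structure of Gradient.** Let $F(\theta,\beta_0):=\mathbb E_{z\sim\mathcal D_{\beta_0}}[\ell(z;\theta)]$, which is known, and let $J:=\partial\beta/\partial\theta$. Then

$$
\nabla\mathcal L(\theta)=\nabla_\theta F(\theta,\beta(\theta))+J(\theta)^\top\nabla_\beta F(\theta,\beta(\theta)).\tag{1}
$$

As in [2], an estimator $\operatorname{Pred}$ of the distribution parameter is available.

## 3 Proposed Algorithm

**Feasible Perturbations.** Let $S\neq\{0\}$ be a compact convex set of allowed perturbations with $0\in S\subseteq r\mathbb B$. We measure errors in the seminorm

$$
\|g\|_S:=\max_{x,x'\in S}\langle g,x-x'\rangle\le2r\|g\|.
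$$

Working in the span of $S$, write $S=\xi_0+\Xi\mathcal K$. Here $\mathcal K$ is isotropic, meaning that its uniform distribution has mean zero and identity covariance. For a standard Gaussian vector $Z$ and a large absolute constant $C_0$, set

$$
\xi:=\xi_0+\frac{\Xi Z}{C_0\mathsf L},\qquad \xi^*:=C_0\mathsf L\,\Xi^{-\top}Z .
$$

**Estimation of $J(y)^\top\lambda$.** We first reduce the bias of $\operatorname{Pred}$. With $l_*:=\lceil8\log_2(2n/\epsilon)\rceil$, let

$$
\tilde\beta(\theta):=\hat\beta^{(0)}+\sum_{l=1}^{l_*}2^l\iota_l\big(\hat\beta^{(l)}-\check\beta^{(l-1)}\big).
$$

Both $\hat\beta^{(l)}$ and $\check\beta^{(l)}$ apply $\operatorname{Pred}$ to $2^l$ fresh samples at $\theta$. The $\iota_l\sim\mathrm{Bernoulli}(2^{-l})$ are independent, and a term is sampled only if $\iota_l=1$.

Put $\nu_i:=i/(p-1)$ for $0\le i<p$. Choose weights $\alpha_i$ such that $\sum_i\alpha_if(\nu_i)=f'(0)$ for all polynomials $f$ of degree below $p$. When $y+S\subseteq\Omega$, let $\hat g_b(y,\lambda)$ be the average of $b$ independent copies of

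$$
\omega\,\xi^*,\qquad \omega:=\mathbf 1\{\xi\in S\}\sum_i\alpha_i\lambda^\top\tilde\beta(y+\nu_i\xi).
$$

Nothing is deployed when $\xi\notin S$.

**Model Parameter Update.** Set $b_0:=\lceil n^2\mathsf L^8(\epsilon r)^{-2}\rceil$ and $b_1:=\lceil b_0\epsilon/r\rceil$. We may assume that $\Theta$ is not a single point.

> **Algorithm 1.** Choose $\theta_0\in\Theta$. For $t=0,\dots,\lceil\epsilon^{-2}\rceil-1$:
>
> 1. Compute $\hat\beta_t$ by $\operatorname{Pred}$ from $\lceil\epsilon^{-2}\rceil$ samples at $\theta_t$. Set $\lambda_t:=\nabla_\beta F(\theta_t,\hat\beta_t)$.
> 2. If $\lfloor r/\epsilon\rfloor$ divides $t$, restart. Set $S:=(\Theta-\theta_t)\cap\epsilon\mathbb B$ if $r=\epsilon$, and $S:=(r/2)\mathbb B$ otherwise. Set $v_t:=\hat g_{b_0}(\theta_t,\lambda_t)$.
> 3. If there is no restart, put $\Delta_t:=\frac r{2\epsilon}(\theta_t-\theta_{t-1})$ and
> $$v_t:=v_{t-1}+\frac{2\epsilon}r\sum_i\alpha_i\hat g_{b_1}(\theta_{t-1}+\nu_i\Delta_t,\lambda_{t-1})+\hat g_{b_1}(\theta_t,\lambda_t-\lambda_{t-1}).$$
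> 4. Set $g_t:=\nabla_\theta F(\theta_t,\hat\beta_t)+v_t$. Let $\theta_{t+1}$ minimize $\langle g_t,\cdot\rangle$ over $\Theta\cap(\theta_t+\epsilon\mathbb B)$.
>
> Return $\theta_t$ for a uniformly random iteration $t$.

Since $r>\epsilon$ implies $r\le\delta$, every deployment lies in $\Omega$.

## 4 Proposed Hard Instance

We take $\mathcal D_{\beta_0}=\mathcal N(\beta_0,1)$ and $\ell(z;\theta)=z$, so that $\mathcal L=\beta$. Put $\eta:=\epsilon r$. We want to force the algorithm to learn about $1/\eta$ hidden directions one after another, each at a cost of about $n^2/\eta^2$ samples.

Giving each direction its own coordinates would lose the factor $n^2$. We therefore store all directions in a constant number of coordinate blocks, which the objective repeatedly clears and reuses. A Gaussian mask prevents the algorithm from reading later directions off the Hessian.

**Parameters.** Fix an integer $H\ge50$ and assume $n\ge1/\epsilon$. Define

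$$
T_*:=\min\{\eta^{-1},n^{1/3}\},\qquad K:=\lfloor T_*^{1/(H+26)}\rfloor,\qquad d:=\Big\lfloor\frac n{2H+2}\Big\rfloor,
$$

$$
W:=3200KH,\qquad \tau:=K^{-5},\qquad \kappa:=\eta K^{15},\qquad M:=\lceil e^{c_0\tau d}\rceil .
$$

The absolute constant $c_0>0$ is fixed in Appendix B.

Constants $C_H$ may depend on $H$ and $p$. We take $\epsilon$ small in terms of $H$ and $p$, so that $K$ exceeds every such constant that appears. In particular, $d\ge K^{3H+77}$ and $\tau d\ge\sqrt d$. The notation $o(1)$ refers to $\epsilon\to0$, uniformly in $n$ and $\delta$.

**The Tree.** Number the nodes of the complete $K$-ary tree of height $H$ by $1,\dots,T$ in post-order. The root is $T\le2K^H$. If $v$ is internal, then $v-1$ is its last child. Let $h(v)$ be the height of $v$, and let $V_j$ be the set of nodes of height $j$.

Each node carries masses on $M$ labels. The masses range over the polytope

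$$
\Pi:=\Big\{\pi\in\mathbb R_{\ge0}^{T\times M}:\ s_v:=\sum_i\pi_{v,i}\le1\ \ \forall v,\quad\sum_{v\in V_j}s_v\le KH+3\ \ \forall j\Big\}.
$$

Define the nonnegative affine functions

$$
\phi_u(s):=(1-s_{u^-})+s_u+\sum_{u'\text{ a later sibling of }u}s_{u'},\qquad
\Phi_v(s):=\sum_{u\text{ a proper ancestor of }v}\phi_u(s).
$$

Here $u^-$ is the sibling immediately before $u$. The term $1-s_{u^-}$ is omitted if there is no such sibling.

Set $i_1:=1$, and draw secret labels $i_2,\dots,i_T$ independently and uniformly. With $a_v:=\pi_{v,i_v}$ and $a_0:=1$, the ideal objective is

$$
Q_0(\pi):=\sum_vW^{h(v)}\Big[\tfrac12s_v+8\Phi_v(s)s_v-a_{v-1}a_v\Big].
$$

The last term rewards consecutive correct labels. The middle term clears subtrees that are finished or not yet due.

**Compression.** Draw independent uniform unit vectors $c_{v,i}\in\mathbb R^d$, called *codewords*, and reveal all of them to the algorithm. Write $w_v:=c_{v,i_v}$. Encode the masses at height $j$ by $\mathbf x_j=(x_j,y_j)\in\mathbb R^d\times\mathbb R^{T+1}$, where

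$$
x_j:=\sum_{v\in V_j}\sum_i\pi_{v,i}c_{v,i},\qquad
y_{j,0}:=\sum_{v\in V_j}\big(\tfrac12+8\Phi_v(0)\big)s_v,
$$

$$
y_{j,u}:=\sum_{v\in V_j\text{ in the subtree of }u}s_v\qquad(1\le u\le T).
$$

On $\Pi$ we have $\|\mathbf x_j\|\le K^2$ and $s_u=y_{h(u),u}$.

Let $E:=\{(j-1,j):1\le j\le H\}\cup\{(j,0):0\le j\le H\}$. For $v\ge2$, the pair $e(v):=(h(v-1),h(v))$ lies in $E$. With $\Gamma^2:=72|E|/c_0$ and independent standard Gaussian $d\times d$ matrices $Z_e$, set

$$
A_e:=\sum_{v\ge2:\ e(v)=e}w_{v-1}w_v^\top+\frac\Gamma{\sqrt d}Z_e .
$$

Reading $s_u$ as $y_{h(u),u}$, define the quadratic function

$$
Q(\mathbf x):=\sum_jW^j\Big[y_{j,0}+8\sum_{u:\,h(u)>j}\big(\phi_u(s)-\phi_u(0)\big)y_{j,u}\Big]-\langle w_1,x_0\rangle-\sum_{(j',j)\in E}W^jx_{j'}^\top A_{(j',j)}x_j .
$$

Its first sum reproduces the first two terms of $Q_0$ exactly.

**Scaling.** Let $\bar p:=2$ if $\delta\le\epsilon^{1/(p-1)}$, and $\bar p:=p$ otherwise. Define

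$$
R_j:=\max\{r,(K^9\kappa W^j)^{1/\bar p}\},\qquad
\Theta:=\big\{\big(R_j\mathbf x_j(\pi)/K^2\big)_{j=0}^H:\pi\in\Pi\big\}.
$$

We pad with zero coordinates to reach dimension $n$, and write $\theta^{(j)}$ for block $j$ of $\theta$.

Let $\chi(x):=\varphi(\|x\|^2)x$, where $\varphi:\mathbb R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Finally, set

$$
\mathbf x_j(\theta):=2K^2\chi\Big(\frac{\theta^{(j)}}{2R_j}\Big),\qquad\beta(\theta):=\kappa Q(\mathbf x(\theta)).
$$

If $\delta\le\epsilon^{1/(p-1)}$, then $\delta\le r\le R_j$. The cutoff is then inactive on $\Omega$, and $\beta$ is quadratic there.

## 5 Theoretical Analysis

**Assumptions.**

**Assumption 1.**

1. The set $\Theta\subseteq\mathbb B$ is nonempty, compact, and convex. The image $\beta(\Omega)$ lies in a compact convex set $B\subseteq\mathbb R^m$.
2. On $\Theta\times B$, the gradient $\nabla F$ is $1$-Lipschitz and has norm at most $1$.
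3. The mapping $\beta$ is $C^p$, and $\|D^k\beta\|\le1$ on $\Omega$ for $1\le k\le p$.
4. From $b\ge1$ samples at $\theta\in\Omega$, $\operatorname{Pred}$ returns $\hat\beta\in B$ with $\mathbb E\|\hat\beta-\beta(\theta)\|^2\le1/b$.

For $p=3$, the assumptions of [2] imply these conditions with other constants in place of $1$. Changing those constants affects our upper bound only by a constant factor.

Let $N^*(n,\epsilon,\delta)$ be the least sample budget with which some algorithm returns an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumption 1.

**Technical Propositions.** The first proposition controls the gradient estimates. The proofs of all four are in Appendices A–D.

**Proposition 1.** *Under Assumption 1, Algorithm 1 satisfies $\mathbb E\|g_t-\nabla\mathcal L(\theta_t)\|_S\le C\epsilon r$ at every iteration. Its expected number of samples is $\tilde O(n^2(\epsilon r)^{-3}+\epsilon^{-4})$.*

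The other three concern the hard instance. For a quadratic form $q$ on $\mathbb R^d$ with $0\preceq q\preceq I$, let $\bar q:=\operatorname{tr}(q)/d$ be its mean on the unit sphere. Call a unit vector $c$ *exceptional for $q$* if $q(c)>2\bar q+\tau/2$.

**Proposition 2.** *With probability $1-o(1)$, the following hold.*

*(a) For every form $0\preceq q\preceq I$, at most $d^3$ codewords are exceptional.*

*(b) We have $\|A_e\|\le C_H$ for all $e$. Moreover, for all $\pi\in\Pi$ and all $v,i$,*

$$
\Big|\frac{\partial}{\partial\pi_{v,i}}\big[Q(\mathbf x(\pi))-Q_0(\pi)\big]\Big|\le\frac{W^{h(v)}}{10}.
$$

**Proposition 3.** *If Proposition 2(b) holds, then the instance satisfies Assumption 1, and every $\epsilon$-stationary point $\theta$ satisfies $\|x_H(\theta)-w_T\|\le1/2$.*

**Proposition 4.** *Let $\hat\theta$ be the output of any algorithm using $N:=\lfloor d^2\kappa^{-2}K^{H-18}\rfloor$ samples. Then $\|x_H(\hat\theta)-w_T\|\le1/2$ has probability $o(1)$.*

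**Sample Complexity Analysis.**

**Theorem 1.** *Fix $p\ge2$. For all $n$, $\epsilon$, and $\delta$,*

$$
N^*(n,\epsilon,\delta)=\tilde O\Big(\frac{n^2}{(\epsilon r)^3}+\frac1{\epsilon^4}\Big).
$$

*Conversely, for every $\gamma\in(0,1)$ there is $\epsilon_0(p,\gamma)>0$ such that, for all $\epsilon\le\epsilon_0$, $n\ge1/\epsilon$, and $\delta\in[0,\infty]$,*

$$
N^*(n,\epsilon,\delta)\ge\frac{n^2}{(\epsilon r)^2}\min\Big\{\frac1{\epsilon r},\,n^{1/3}\Big\}^{1-\gamma}.
$$

*The lower bound holds with scalar Gaussian data and $\ell(z;\theta)=z$. If $\delta\le\epsilon^{1/(p-1)}$, it holds with $\beta$ quadratic on $\Omega$.*

For $n\ge(\epsilon r)^{-3}$, the two bounds match up to logarithms and the factor $(\epsilon r)^{\gamma}$.

*Proof.* We start with the upper bound. Write $\mathcal G_t:=\mathcal G(\theta_t)$. The projection inequality gives $\langle\nabla\mathcal L(\theta_t),\mathcal G_t\rangle\ge\|\mathcal G_t\|^2$.

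The displacement $-\min\{1,\epsilon/\|\mathcal G_t\|\}\mathcal G_t$ is allowed in Step 4. Its inner product with $\nabla\mathcal L(\theta_t)$ is at most $-\epsilon\|\mathcal G_t\|+\epsilon^2$. All allowed displacements lie in $(2\epsilon/r)S$, and $\mathcal L$ is $C$-smooth by (1). Hence

$$
\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\epsilon\|\mathcal G_t\|+\frac{2\epsilon}r\|g_t-\nabla\mathcal L(\theta_t)\|_S+C\epsilon^2 .
$$

Since $\mathcal L$ varies by at most $C$ on $\Theta$, summing and applying Proposition 1 gives $\mathbb E\|\mathcal G(\hat\theta)\|\le C\epsilon$.

Now run the algorithm with $\epsilon/(6C)$, which changes $r$ by at most a constant factor. Stop it at six times the bound on its expected cost. By Markov's inequality, it fails with probability at most $1/3$.

For the lower bound, choose $H\ge50$ with $75/(H+26)<\gamma$. Suppose that a valid algorithm had budget $N$. By Propositions 2 and 3, it would achieve $\|x_H(\hat\theta)-w_T\|\le1/2$ with probability at least $2/3-o(1)$. This contradicts Proposition 4. Therefore

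$$
N^*>N\ge n^2\eta^{-2}K^{H-49}\ge n^2\eta^{-2}T_*^{1-\gamma}.\qquad\blacksquare
$$

## 6 Conclusion

The margin available for experiments determines the sample complexity. Between $\epsilon$ and $\epsilon^{1/(p-1)}$, the cost scales as the inverse cube of the margin, and outside this range it saturates.

Several questions remain. The bounds differ by a subpolynomial factor, and we have shown that they match only for $n\ge(\epsilon r)^{-3}$. The hard polytope also depends on $n$, $\epsilon$, and $\delta$, so particular sets such as boxes may admit better rates.

## References

[1] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.

[2] H. Hamaguchi, Y. Hikima, H. Sawada, A. Takeda. Adaptive gradient-based methods for a broader class of optimization problems under performative prediction. arXiv:2607.26562.

[3] Y. Hikima, A. Takeda. Zeroth-order gradient estimators under decision-dependent noise. arXiv:2510.24929.

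[4] E. M. Chayti, A. Mirrokni, M. Jaggi. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871.

[5] C. Liu, Z. Wan, H. Ye, J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549.

[6] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.

[7] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.

[8] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[9] H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.

[10] The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206.

[11] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

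[12] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[13] C. Bennett. Time/space trade-offs for reversible computation. SIAM Journal on Computing, 1989.

[14] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[15] Y. Arjevani et al. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020.

[16] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[17] P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

[18] Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284.

## A Proof of Proposition 1 (Gradient-Estimation Error Bound)

We use the following result [17, Corollary 1.7 and equations (10)–(11)]. An isotropic convex body $\mathcal K\subset\mathbb R^k$ contains the unit ball, and its gauge $|\cdot|_{\mathcal K}$ satisfies

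$$
\mathbb E|Z|_{\mathcal K}\le C\log(2k),\qquad \mathbb E\max_{x\in\mathcal K}\langle Z,x\rangle\le Ck\log^2(2k).
$$

The second estimate is due to E. Milman.

Put $\rho:=(\epsilon/(2n))^4$ and $\bar n:=n\mathsf L^3$, so that $\rho\bar n\le C\epsilon r$. The gauge is $1$-Lipschitz, and $\|\Xi Z\|\le2r|Z|_{\mathcal K}$. For large $C_0$, Gaussian concentration and the equivalence of Gaussian moments of a norm give

$$
\mathbb P(\xi\notin S)\le\rho^2,\qquad\mathbb E\|\xi\|^4\le Cr^4,\qquad\mathbb E\|\xi^*\|_S^4\le C\bar n^4.\tag{2}
$$

The mean of $\tilde\beta$ telescopes to $\mathbb E\hat\beta^{(l_*)}$. Each correction term has second moment at most $6$ and expected cost $3/2$. Thus $\tilde\beta$ has bias at most $\rho$, and its mean squared error and expected cost are at most $C\mathsf L$.

**Lemma 1.** *If $y+S\subseteq\Omega$, then $\hat g_b=\hat g_b(y,\lambda)$ satisfies*

$$
\begin{aligned}
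\|\mathbb E\hat g_b-J(y)^\top\lambda\|_S&\le C\epsilon r\|\lambda\|,\\
\mathbb E\|\hat g_1\|_S^2&\le C\bar n^2\mathsf L\|\lambda\|^2,\\
\mathbb E\|\hat g_b-\mathbb E\hat g_b\|_S&\le C\bar n\|\lambda\|\sqrt{\mathsf L\log(2b)/b}.
\end{aligned}
$$

*Proof.* Assume $\|\lambda\|=1$, and project all gradients onto the span of $S$. Let $g:=J(y)^\top\lambda$. For $x\in S$, define

$$
R(x):=\sum_i\alpha_i\lambda^\top\beta(y+\nu_ix)-\langle g,x\rangle.
$$

Then $R(0)=0$ and $\nabla R(x)=\sum_i\alpha_i\nu_iJ(y+\nu_ix)^\top\lambda-g$. Expanding $\nu\mapsto J(y+\nu x)$ to degree $p-2$ gives $\|\nabla R\|\le Cr^{p-1}\le C\epsilon$.

Extend $R$ to the span of $S$ with the same Lipschitz constant. Gaussian integration by parts gives

$$
\mathbb E\big[(\langle g,\xi\rangle+R(\xi))\xi^*\big]=g+\mathbb E\nabla R(\xi),
$$

and $\|\mathbb E\nabla R(\xi)\|_S\le C\epsilon r$. By (2) and Hölder's inequality, inserting $\mathbf 1\{\xi\in S\}$ and replacing $\beta$ by $\tilde\beta$ change the left side by at most $C\rho\bar n$ in $\|\cdot\|_S$. This proves the first bound.

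Since $\sum_i\alpha_i=0$ and $\beta$ is Lipschitz, we have $\mathbb E[\omega^2\mid Z]\le\sigma^2:=C\mathsf L$. With (2), this proves the second bound.

For the third, symmetrization with random signs $\varepsilon_l$ bounds the left side by $\frac2b\mathbb E\|\sum_l\varepsilon_l\omega_l\xi^*_l\|_S$. The average over signs is convex and even in each $\omega_l$, hence nondecreasing in $|\omega_l|$.

Conditionally on the $\xi_l^*$, the $|\omega_l|$ are independent. By Markov's inequality, they are stochastically dominated by $\sigma U_l$, where the $U_l$ are independent of everything else and $\mathbb P(U_l>t)=t^{-2}$ for $t\ge1$. Since the $\xi_l^*$ are centered Gaussian vectors, we obtain the bound

$$
\frac{2\sigma}b\,\mathbb E\Big(\sum_lU_l^2\Big)^{1/2}\,\mathbb E\|\xi^*\|_S .
$$

Splitting each $U_l$ at $\sqrt b$ gives $\mathbb E(\sum_lU_l^2)^{1/2}\le\sqrt{b\log b}+2\sqrt b$, which completes the proof. $\blacksquare$

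*Proof of Proposition 1.* We have $\|\lambda_t\|\le1$ and $\mathbb E\|\hat\beta_t-\beta(\theta_t)\|^2\le\epsilon^2$. By (1), it suffices to show that $\mathrm{err}_t:=v_t-J(\theta_t)^\top\lambda_t$ satisfies $\mathbb E\|\mathrm{err}_t\|_S\le C\epsilon r$. At a restart, this follows from Lemma 1 and the choice of $b_0$.

Step 3 occurs only if $r\ge2\epsilon$. In that case $p\ge3$ and $\|\cdot\|_S=r\|\cdot\|$. Taylor expansion gives

$$
\sum_i\alpha_iJ(\theta_{t-1}+\nu_i\Delta_t)=DJ(\theta_{t-1})[\Delta_t]+O(\epsilon),
$$

$$
J(\theta_t)-J(\theta_{t-1})=\frac{2\epsilon}rDJ(\theta_{t-1})[\Delta_t]+O(\epsilon^2).
$$

Put $m_t:=\epsilon/r+\|\lambda_t-\lambda_{t-1}\|$, and note that $\mathbb Em_t^2\le C(\epsilon/r)^2$. Condition on everything before Step 3. By Lemma 1, the increment $\mathrm{err}_t-\mathrm{err}_{t-1}$ has mean of norm at most $C\epsilon m_t$. Its variance is at most $Cm_t^2\bar n^2\mathsf L/(r^2b_1)\le C\epsilon r\,m_t^2$.

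There are at most $r/\epsilon$ increments between restarts. Their conditional means contribute at most $C\epsilon$ in expectation. Their centered parts are orthogonal and have total variance at most $C\epsilon^2$. Hence $\mathbb E\|\mathrm{err}_t\|\le C\epsilon$.

Finally, there are $O(1/(\epsilon r))$ restarts. The expected cost is therefore at most $C\mathsf L\big(b_0/(\epsilon r)+b_1\epsilon^{-2}\big)+C\epsilon^{-4}$. $\blacksquare$

## B Proof of Proposition 2 (Properties of the Random Code)

For a fixed form $0\preceq q\preceq I$, the function $\sqrt q$ is $1$-Lipschitz, and its mean on the sphere is at most $\sqrt{\bar q}$. Concentration on the sphere gives an absolute constant $c_0>0$ such that a uniform unit vector $c$ satisfies

$$
\mathbb P\big(q(c)>2\bar q+\tau/4\big)\le2e^{-2c_0\tau d}.\tag{3}
$$

**Part (a).** The expected number of codewords satisfying the event in (3) is at most $2TMe^{-2c_0\tau d}=o(1)$. By independence, the probability that at least $d^3$ do so is at most $e^{-d^3}$.

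Take a union bound over a $(\tau/12)$-net of these forms in operator norm. The net has at most $(C/\tau)^{d^2}=e^{o(d^3)}$ elements. A vector exceptional for $q$ satisfies the event in (3) for the nearest element of the net, so (a) follows.

**Part (b).** Condition on the labels, and let $U$ be the matrix with columns $w_1,\dots,w_T$. Since $\tau d/T^2\ge K^H$, with probability $1-o(1)$ all inner products between distinct columns have absolute value at most $\sqrt\tau/T$. Then $\|U^\top U-I\|\le\sqrt\tau$.

The remaining codewords are independent of $U$. Applying (3) to $q=UU^\top/2$ shows that, with probability $1-o(1)$, they all satisfy $\|U^\top c\|^2\le\tau$. Thus, with $\mathbf e_v$ denoting a standard basis vector,

$$
\|U^\top c_{v,i}-\mathbf 1\{i=i_v\}\mathbf e_v\|\le\sqrt\tau\qquad\text{for all }v,i.\tag{4}
$$

The first summand of $A_e$ is $UD_eU^\top$, where $D_e$ is a partial shift matrix of norm at most $1$. Gaussian tail bounds give, with probability $1-o(1)$, both $\|Z_e\|\le3\sqrt d$ and $|c^\top Z_ec'|\le C\sqrt{\tau d}$ for all $e$ and all codewords $c,c'$.

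Consequently $\|A_e\|\le C_H$. For $e=(h(v'),h(v))\in E$, we also get

$$
\big|c_{v',i'}^\top A_ec_{v,i}-\mathbf 1\{v'=v-1,\ i'=i_{v'},\ i=i_v\}\big|\le C_H\sqrt\tau .
$$

Equation (4) gives the same accuracy for the coefficients of $\langle w_1,x_0\rangle$.

A variable of height $j$ appears only in couplings of weight at most $W^{j+1}$, and each height has total mass at most $KH+3$. The error in its partial derivative is therefore at most

$$
C_H\sqrt\tau\,KW^{j+1}\le C_HK^{-1/2}W^j\le W^j/10.\qquad\blacksquare
$$

## C Proof of Proposition 3 (Location of the Stationary Points)

Let $\partial_{v,i}:=W^{-h(v)}\,\partial Q(\mathbf x(\pi))/\partial\pi_{v,i}$ and $\zeta:=W^{-2}$. Call $\pi\in\Pi$ *stalled* if

$$
\sum_{v,i}\partial_{v,i}\,(\pi_{v,i}-\pi'_{v,i})\le\zeta/8
$$

for every $\pi'\in\Pi$ that differs from $\pi$ at only one height.

**Lemma 2.** *If Proposition 2(b) holds, every stalled $\pi$ satisfies $a_T\ge1-2\zeta$.*

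*Proof.* The function $\Phi_{v'}$ depends on $s_v$ only if $h(v')<h(v)$, and then with coefficient $0$ or $\pm1$. These dependencies contribute at most $16(KH+3)/W\le1/100$ in absolute value to $\partial_{v,i}$. Hence

$$
\Big|\partial_{v,i}-\Big(\tfrac12+8\Phi_v-\mathbf 1\{i=i_v\}(a_{v-1}+\varrho_va_{v+1})\Big)\Big|\le\tfrac18.\tag{5}
$$

Here $\varrho_v=W$ if $v$ is a last child, and $0\le\varrho_v\le1$ otherwise. We set $a_{T+1}:=0$.

*Step 1: Wrong labels carry little mass.* Deleting mass is always feasible. So at each height, the pairs with $\partial_{v,i}\ge1/8$ carry total mass at most $\zeta$. By (5), they include all wrong labels. In particular, $s_v-a_v\le\zeta$.

*Step 2: The height constraints are slack.* Distinct siblings $u<u'$ satisfy $\phi_u+\phi_{u'}\ge1$, because $\phi_u\ge s_{u'^-}$ and $\phi_{u'}\ge1-s_{u'^-}$. Therefore, at each height below $H$, all nodes with $\Phi_v<1/2$ have the same parent.

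Let $\mathcal A_H:=\{T\}$. For $j<H$, let $\mathcal A_j$ consist of the nodes of $V_j$ with $\Phi_v<1/2$, together with the last children of nodes in $\mathcal A_{j+1}$. Then $|\mathcal A_j|\le KH+1$.

We claim that $V_j\setminus\mathcal A_j$ has mass at most $\zeta$. This is trivial for $j=H$. If it holds at height $j+1$, then each $v\in V_j\setminus\mathcal A_j$ has $\varrho_va_{v+1}\le\max\{1,W\zeta\}=1$. Thus $\partial_{v,i}\ge\frac12+4-2-\frac18$, and Step 1 proves the claim at height $j$.

It follows that each height has mass at most $KH+2$.

*Step 3: Two propagation rules.* Say that $v$ is *on* if $a_v\ge1-2\zeta$. The auxiliary index $0$ is on. By Step 2, it is feasible to add mass $1-s_v$ to the correct label of $v$. Hence $\partial_{v,i_v}\le-1/8$ implies $s_v\ge1-\zeta$, and so $v$ is on. This yields two rules.

- **(R1)** If $\Phi_v\le1/100$ and $v-1$ is on, then $v$ is on.
- **(R2)** If $u$ is internal, $\Phi_u\le1/100$, $\phi_u\le3$, and $s_u\ge30/W$, then $u$ is on.

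Rule (R1) is immediate from (5). For (R2), the last child $u-1$ has $\Phi_{u-1}\le3.01$, while $Wa_u\ge29$. By (5) this child is on, and (R1) then applies to $u$.

*Step 4: Induction over the tree.* Let $\mu:=32K/W=1/(100H)$. Call $u$ *ready* if the index immediately preceding its subtree is on and

$$
\Phi_u\le(H-h(u))\mu,\qquad\phi_u-s_u\le\mu-30/W.
$$

The root is ready. We prove by induction on height that every ready node is on. For leaves, this is (R1).

Let $u$ be internal and ready. If $s_u\ge30/W$, apply (R2). Otherwise $\phi_u\le\mu$, so its children $u_1,\dots,u_K$ satisfy

$$
\Phi_{u_k}\le(H-h(u)+1)\mu\le1/100.
$$

If the children are leaves, (R1) shows successively that they and $u$ are on.

If they are internal, let $k$ be the largest index with $s_{u_k}\ge30/W$, taking $k=0$ if there is none. When $k\ge1$, we have $\phi_{u_k}\le2+30K/W\le3$, so $u_k$ is on by (R2).

Suppose that $k<K$. The index preceding the subtree of $u_{k+1}$ is on, and

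$$
\phi_{u_{k+1}}-s_{u_{k+1}}\le2\zeta+30(K-1)/W\le\mu-30/W.
$$

Thus $u_{k+1}$ is ready and, by induction, on. This contradicts the choice of $k$. Hence $k=K$, and (R1) shows that $u$ is on. $\blacksquare$

*Proof of Proposition 3.* We first check Assumption 1. We have $K^9\kappa W^H\le\eta K^{H+25}\le1/K$. Hence $R_j\le1/(H+1)$ for small $\epsilon$, and $\Theta\subseteq\mathbb B$.

The terms of $Q$ with weight $W^j$ are linear in $\mathbf x_j$, or bilinear in $(\mathbf x_{j'},\mathbf x_j)$ with $j'\ge j-1$. Each such form has norm at most $9K$. Indeed, $\|A_e\|\le C_H$, and the linear part of $\phi$ is block diagonal, with blocks of size at most $K$ and entries in $\{0,\pm1\}$.

Also, $\|D^k\mathbf x_j(\theta)\|\le CK^2R_j^{-k}$ for $0\le k\le p$. Setting $R_{-1}:=R_0$, we obtain for $0\le k\le\bar p$

$$
\|D^k\beta\|\le\sum_j\kappa W^jK^6R_{j-1}^{-\bar p}\le(H+1)WK^{-3}\le1 .
$$

If $\bar p<p$, the remaining derivatives vanish on $\Omega$. Assumption 1 now holds with $B=[-1,1]$, $F(\theta,\beta_0)=\beta_0$, and the clipped sample mean as $\operatorname{Pred}$.

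For both choices of $\bar p$, we have $\eta^{1-1/\bar p}\ge\epsilon$. The definitions of $\kappa$ and $R_j$ then give

$$
\frac{\kappa W^j}{R_j}\ge\min\Big\{\frac\kappa r,\ \kappa^{1-1/\bar p}K^{-9/\bar p}\Big\}\ge\epsilon K^3,\qquad R_H\ge(K^{24}\eta)^{1/2}\ge K^{12}\epsilon.\tag{6}
$$

Let $\theta$ be $\epsilon$-stationary, and put $\theta^+:=\theta-\mathcal G(\theta)$. The projection inequality and the $1$-smoothness of $\beta$ give

$$
\langle\nabla\beta(\theta^+),\theta^+-\theta'\rangle\le2\epsilon\|\theta^+-\theta'\|\qquad\text{for all }\theta'\in\Theta .
$$

Choose any preimage $\pi\in\Pi$ of $\theta^+$. Changing $\pi$ at height $j$ moves its image by at most $2R_j$. By (6), the sum in the definition of a stalled point is at most $4\epsilon R_j/(\kappa W^j)\le4K^{-3}\le\zeta/8$. So $\pi$ is stalled.

Lemma 2 gives $\|x_H(\theta^+)-w_T\|\le4\zeta$. Finally, the cutoff is inactive on $\Theta$, so $\|x_H(\theta)-x_H(\theta^+)\|\le K^2\epsilon/R_H\le K^{-10}$. $\blacksquare$

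## D Proof of Proposition 4 (Sequential Discovery of the Labels)

We begin with a change-of-measure inequality.

**Lemma 3.** *Let $X\sim\mathcal N(\mu,I)$. An algorithm adaptively chooses vectors $\psi_l$ and observes $Y_l=\langle\psi_l,X\rangle+\mathcal N(0,1)$ with independent noises. Put*

$$
P_k:=I-\Big(I+\sum_{l\le k}\psi_l\psi_l^\top\Big)^{-1}.
$$

*Then $0\preceq P_{k-1}\preceq P_k\preceq I$ and $\operatorname{tr}(P_k-P_{k-1})\le\|\psi_k\|^2$. Moreover, suppose that an event $\mathcal B$ is determined by the internal randomness and $Y_1,\dots,Y_k$, and that $\langle\Delta,P_k\Delta\rangle\le V$ on $\mathcal B$. Then*

$$
\mathbb P_{\mu+\Delta}(\mathcal B)\le\sqrt{e^V\,\mathbb P_\mu(\mathcal B)}.
$$

*Proof.* The first claims follow from the Sherman–Morrison formula.

Fix the internal randomness and the observed values, which fixes every $\psi_l$. Integrating out $X$ shows that the log-density $\log f_\mu$ of the observations is quadratic in $\mu$, with Hessian $-P_k$. Therefore

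$$
f_{\mu+\Delta}^2=f_\mu\,f_{\mu+2\Delta}\,e^{\langle\Delta,P_k\Delta\rangle}.
$$

Take square roots, integrate over $\mathcal B$, and apply the Cauchy–Schwarz inequality. $\blacksquare$

**A stronger oracle.** Fix a code satisfying Proposition 2(a). This property depends only on the codewords, so the labels and the matrices $Z_e$ keep their original distribution.

In each round and for each $e=(j',j)\in E$, we reveal $\kappa W^jx_{j'}^\top A_ex_j$ with independent $\mathcal N(0,1/|E|)$ noise. All other terms of $\beta$ are known, so these observations simulate one sample.

After normalization, they are measurements of $X:=(\sqrt d\,A_e/\Gamma)_{e\in E}$ as in Lemma 3. Given the labels, $X$ is Gaussian with identity covariance. Since $\|x_j(\theta)\|\le4K^2$ everywhere, the measurement vector in block $e=(j',j)$ has squared norm at most

$$
\kappa^2W^{2j}K^9/d.\tag{7}
$$

Treat the output as deployment number $N+1$. From now on, $P_k$ denotes the matrix after $k$ rounds. It is block diagonal, with blocks $P_{k,e}$. It depends only on the first $k$ deployments, and hence only on the internal randomness and the first $k-1$ rounds of observations.

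**Three quadratic forms.** Write $\|\Delta\|_{k,e}^2:=\langle\Delta,P_{k,e}\Delta\rangle$, using the Frobenius inner product. The *exposure* of $w\in\mathbb R^d$ at height $j$ is

$$
\mathcal E^j_k(w):=\frac1{2|E|d}\sum_{l=1}^d\Big[\sum_{e=(j,\cdot)}\|w\mathbf e_l^\top\|_{k,e}^2+\sum_{e=(\cdot,j)}\|\mathbf e_lw^\top\|_{k,e}^2\Big].
$$

It measures how accurately the algorithm has measured products of the hidden matrices with $w$. By (7), its spherical mean is at most

$$
\max_e\frac{\operatorname{tr}P_{k,e}}{d^2}\le\frac{(N+1)\kappa^2W^{2H}K^9}{d^3}\le\frac{K^{3H}}d\le\frac\tau4.\tag{8}
$$

Blocks that involve height $0$ have weight at most $W$. For a unit vector $w$, the matrices $w\mathbf e_l^\top$ are orthonormal, as are the matrices $\mathbf e_lw^\top$. Hence

$$
\mathcal E^0_k(w)-\mathcal E^0_{k-1}(w)\le\kappa^2K^{12}/d^2.\tag{9}
$$

For $v\ge2$, let $\Delta_v(w)$ be the sum of $w_{v-1}w^\top$ placed in block $e(v)$ and $ww_{v+1}^\top$ placed in block $e(v+1)$. Terms involving $T+1$ are omitted throughout. Define

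$$
q_{v,k}(w):=\tfrac14\langle\Delta_v(w),P_k\Delta_v(w)\rangle.
$$

Averaging over the sphere gives

$$
\bar q_{v,k}\le|E|\Big(\mathcal E_k^{h(v-1)}(w_{v-1})+\mathcal E_k^{h(v+1)}(w_{v+1})\Big).\tag{10}
$$

Finally, let $q'_k(w):=\langle\hat x_k,w\rangle^2$, where $\hat x_k$ is the unit vector in the direction of $x_H$ at deployment $k$. Take $\hat x_k=0$ if $x_H=0$. All three forms lie between $0$ and $I$.

We use two times:

- For $v\ge2$, let $f_v$ be the first round in which $w_v$ is exceptional for $\mathcal E_k^{h(v)}$, $q_{v,k}$, or $q'_k$.
- For $v\ge1$, let $t_v$ be the first round in which $\mathcal E_k^{h(v)}(w_v)>2\tau$.

A time is infinite if it does not occur by round $N+1$. Set $t_{T+1}:=\infty$.

**Lemma 4.** *With probability $1-o(1)$, every $v\ge2$ with $f_v<\infty$ satisfies $\min\{t_{v-1},t_{v+1}\}<f_v$.*

*Proof.* Fix $v$, a round $k$, and all labels except $i_v$. Let $\mathbb P_i$ be the law of the interaction when $i_v=i$. Let $\mathbb P_\varnothing$ be its law when the rank-one terms containing $w_v$ are removed. This law does not depend on $i$, and the two means of $X$ differ by $\sqrt d\,\Delta_v(c_{v,i})/\Gamma$.

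Let $\mathcal B_i$ be the event $f_v=k\le\min\{t_{v-1},t_{v+1}\}$, evaluated with $w_v=c_{v,i}$. It is determined by the internal randomness and the first $k-1$ rounds.

On $\mathcal B_i$, both neighbors have exposure at most $2\tau$ in round $k-1$, and $c_{v,i}$ is not exceptional for $q_{v,k-1}$. This also holds for $k=1$, because $P_0=0$. By (10), $q_{v,k-1}(c_{v,i})\le9|E|\tau$. Lemma 3 therefore applies with

$$
V=36|E|\tau d/\Gamma^2=c_0\tau d/2 .
$$

As functions of the interaction, the three forms do not depend on $i$. By Proposition 2(a), at most $3d^3$ of the events $\mathcal B_i$ occur simultaneously. Jensen's inequality gives

$$
\frac1M\sum_i\mathbb P_i(\mathcal B_i)\le\Big(\frac{e^V}M\sum_i\mathbb P_\varnothing(\mathcal B_i)\Big)^{1/2}\le\sqrt{3d^3}\,e^{-c_0\tau d/4}.
$$

Since $T\le n$, $N\le n^2\eta^{-3}\le n^8$, and $\tau d\ge\sqrt d$, a union bound over $v$ and $k$ completes the proof. $\blacksquare$

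*Proof of Proposition 4.* Suppose that the conclusion of Lemma 4 holds and that $\|x_H(\hat\theta)-w_T\|\le1/2$. Then $q'_{N+1}(w_T)\ge3/4$, while $\bar q'_{N+1}=1/d$. Hence $f_T\le N+1$.

By (8), the exposure of $w_v$ is at most $\tau$ before round $f_v$. Thus $f_v\le t_v$ for all $v\ge2$. If $v\ge2$ is a leaf and $t_v<\infty$, then (9) gives the stronger bound

$$
t_v-f_v+1\ge\frac{\tau d^2}{\kappa^2K^{12}}=\frac{d^2}{\kappa^2K^{17}}.\tag{11}
$$

Lemma 4 at the root gives $t_{T-1}<f_T$. Now suppose that $t_v<f_{v+1}<\infty$ for some $v\ge2$. Then $f_v\le t_v<f_{v+1}\le t_{v+1}$, so Lemma 4 forces $t_{v-1}<f_v$. By backward induction,

$$
f_{v+1}-f_v\ge t_v-f_v+1\ge1\qquad(2\le v<T).
$$

Sum these inequalities, and use (11) for the $K^H-1$ leaves other than node $1$. This gives

$$
N\ge f_T-f_2\ge(K^H-1)\,d^2\kappa^{-2}K^{-17}>N,
$$

a contradiction. Thus $\|x_H(\hat\theta)-w_T\|\le1/2$ requires Proposition 2(a) or the conclusion of Lemma 4 to fail, which has probability $o(1)$. $\blacksquare$
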